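\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bt}{\mathbf{t}}

\title{\bf How Finely Must Feature Subsampling\\ Be Tuned in Random Forests?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random forest examines $m$ of its $d$ features at each split. Mei, Fan and Lv (2024) studied this randomness in linear models, observed $U$-shaped curves of mean squared error (MSE), and called for a study of how the best $m$ depends on the model. We determine the worst case. For bounded responses and trees of depth $l$, the shortest list of values of $m$ that always contains one with MSE within $\delta$ of the best has length of order $\sqrt{l/\delta}\,\log(1+d\sqrt{\delta/l})$. The upper bound is nonasymptotic. The lower bound holds when $l$ is large in terms of $\delta$ and the sample size is $n\ge l^4$. For independent uniform binary features the dimension drops out: for Breiman's fully grown forests with $\log^{11}n\le d\le n^{O(1)}$, the order is $\sqrt{(\log n)/\delta}\,\log\log n$. This order is already forced by regression functions of degree two.
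\end{abstract}

\section{Introduction}

The main tuning parameter of the random forests of \citet{B01} is the number $m$ of features examined at a split, or equivalently the rate $\gamma=m/d$. It is usually set to a default, or chosen by validation from a short list. This practice presumes that the error changes slowly with $m$.

\citet{MFL24} made the dependence on $\gamma$ explicit for population CART in sparse linear models. They call feature subsampling \emph{Type I exogenous randomness}, describe a branch of a tree by a Markov process with parameter $\gamma$, and expand the MSE in terms of two independent copies of this process. Their simulations give $U$-shaped MSE curves on $0.1\le\gamma\le1$. They note that the minimizer moves with the model, leave this sensitivity for further study, and conjecture that their findings extend well beyond linear models.

We ask how sensitive the best $m$ can be, and measure this by the number of values that must be tried. Our findings are as follows.
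\begin{enumerate}
\item[i)] In every model with bounded response, the MSE curve has second differences of order at most $ld/\{m^2(d-m)\}$. Hence one explicit grid with $O(\sqrt{l/\delta}\,\log(1+d\sqrt{\delta/l}))$ points always comes within $\delta$ of the best MSE.
\item[ii)] This size is optimal up to an absolute constant, jointly in $l$, $d$ and $\delta$, once $l$ is large in terms of $\delta$ and $n\ge l^4$.
\item[iii)] For the binary design of \citet{MFL24}, the exact order is $\sqrt{\ell/\delta}\,\log\ell$ with $\ell=\min\{l,\log n\}$, for all $d$ between $\log^{11}n$ and a power of $n$. The lower bound needs only pairwise interactions. It holds for sample CART with the bootstrap and with no limit on depth.
\end{enumerate}

One observation lies behind all three. A branch is affected by $m$ only through the number of better features that were unavailable at each split. These numbers are i.i.d., so a branch of depth $l$ holds a sample of size $l$ from a one-parameter family. It therefore cannot distinguish values of $m\le d/2$ whose ratio is $1+o(l^{-1/2})$. Conversely, we build regression functions on which greedy splitting adds up these numbers, and finds the main signal only if the sum falls in a prescribed interval.

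\subsection{Related literature}

One line of work studies the choice of $m$ mainly by experiment \citep{BHA09,PWB19,MZ20,LM24}. A second line is theoretical. The risk bounds of \citet{CVFL22} and \citet{KT24} involve $m$, but upper bounds alone do not compare two values of it. Finer descriptions are available for population CART in linear and closely related models \citep{MFL24,MFLL26,SPS26}. For ensembles of forward selection under an orthogonal design, \citet{CKTY25} express the estimator through ranks and show that training error and degrees of freedom need not be monotone in $m$. We know of no earlier nontrivial upper or lower bound on the number of values of $m$ that must be tried.

Our proofs borrow several ideas. Spacing a grid by Fisher information is classical; see \citet{R96}. That CART misses a pure interaction unless other terms lead to it is the theme of \citet{TKB24}, following \citet{ABM22}. Distracting a greedy tree with stripes goes back to \citet{BDL08}. The resampling argument in Lemma~\ref{lem:small} follows \citet{BSW05}. The new ingredients are the curvature bound and the constructions that make a tree count.

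\section{Forest estimators and tuning grids}\label{sec:setting}

Let $Z=\{(X_i,Y_i)\}_{i\le n}$ be i.i.d.\ copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $d\ge2$, and let $\mu(x)=\E(Y\mid X=x)$. The test point $X$ is independent of $Z$. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

\subsection{CART forests}

Write $P(A)=\P(X\in A)$ and $\nu(A)=\E(YI\{X\in A\})$. An axis-parallel cut of a cell $\bt$ into $A$ and $A'$ has impurity decrement $\Delta$, where
\begin{equation}\label{eq:score}
\sqrt\Delta=\frac{|\nu(A)P(A')-\nu(A')P(A)|}{P(\bt)\sqrt{P(A)P(A')}}.
\end{equation}
We call $\sqrt\Delta$ the \emph{score} of the cut. \emph{Population CART} uses \eqref{eq:score}. \emph{Sample CART} uses the empirical versions $P_n,\nu_n$, computed from $Z$ or from a bootstrap resample drawn for each tree. All results hold for both options. A cut is admissible if both parts have positive mass.

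Each node draws a \emph{mask}, a uniformly random set of $m$ features, and takes the best admissible cut on these features. Ties between features are broken by an independent random ordering, and ties within a feature by a fixed rule. A node is a leaf if it has depth $l$ or if its mask offers no admissible cut. Sample CART also stops at nodes with at most $n_0$ observations, where $n_0\ge1$ is fixed. Thus $l=\infty$ gives Breiman's fully grown trees. The tree $T$ predicts the mean response in the leaf, with $0/0=0$.

We study the infinite forest and its error,
\[
\widehat\mu_m(x)=\E\{T(x)\mid Z\},\qquad \MSE(m)=\E\{\widehat\mu_m(X)-\mu(X)\}^2 .
\]
If $|Y|\le1$, using $B$ trees instead adds at most $1/B$ to the MSE. The value $\widehat\mu_m(x)$ depends only on the law of the branch containing $x$. So we may, and do, let all nodes of a tree at the same depth share one mask and one tie-breaking order. A mask misses $k$ given features with probability
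\[
W_m(k)=\binom{d-k}{m}\Big/\binom dm ,
\]
which is the function $W_{\gamma,d}(k)$ of \citet{MFL24}.

\subsection{Adequate grids and valleys}

\begin{definition}[Adequate grid]
Fix $n,d,l$ and a class $\cM$ of laws of $(X,Y)$. A set $\mathcal G\subset\{1,\dots,d\}$ is $\delta$-adequate if
\[
\min_{m\in\mathcal G}\MSE(m)\le\min_{1\le m\le d}\MSE(m)+\delta
\]
for every law in $\cM$. The least size of such a set is $\cN_\delta(\cM)$.
\end{definition}

Let $\cM_{\rm all}$ consist of all laws with $|Y|\le1$. Let $\cM_{\rm bin}$ be the subclass in which $X$ is uniform on $\{-1,1\}^d$.

Our lower bounds come from models whose MSE curve has a narrow dip. Fix $z>0$ and put $\psi(t)=\P(|\xi+t|>z)^2$, with $\xi$ standard normal. This function is even and increases to $1$ on $[0,\infty)$. Its minimum $\psi(0)$ is small when $z$ is large.

\begin{definition}[Valley]
Consider a family of models, each with a length $L$ and a center $m_0$. The models have a valley at $m_0$ if, as $L\to\infty$,
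\begin{equation}\label{eq:valley}
\MSE(m_0)\le\psi(0)+o(1),\qquad
\MSE(m)\ge\psi\Big(\tfrac13\sqrt L\,\Big|\log\frac m{m_0}\Big|\Big)-o(1),
\end{equation}
uniformly over the family and over $1\le m\le d$.
\end{definition}

\section{Sensitivity of CART forests to feature subsampling}

\subsection{Model with binary features}

We first keep the binary design of \citet{MFL24} and raise the degree of the regression function from one to two.

\begin{theorem}\label{thm:bin}
Fix $\kappa,\sigma>0$. Consider sample CART with $X$ uniform on $\{-1,1\}^d$, where $\log^{11}n\le d\le n^\kappa$ and $1\le l\le\infty$. Put $\ell=\min\{l,\log n\}$ and $L=\lfloor\ell/100\rfloor$.

\emph{(a)} For every integer $m_0\in[d/\sqrt L,\,d/2]$ there is a polynomial $\mu$ of degree two in $O(\log^9n)$ features such that the model $Y=\mu(X)+\varepsilon$ has a valley at $m_0$. Here $\varepsilon$ is independent of $X$ and uniform on $[-\sigma,\sigma]$.

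\emph{(b)} If $0<\delta\le1/2$ and $\ell$ is large enough in terms of $\delta,\kappa,n_0$, then
\[
\cN_\delta(\cM_{\rm bin})\asymp\sqrt{\ell/\delta}\,\log\ell ,
\]
with constants depending only on $\kappa$.
\end{theorem}

The proof is in Section~\ref{sec:pfbin}. The upper bound in (b) uses the general Proposition~\ref{prop:curv} below.

\begin{remark}
The function in (a) is $x_ax_b+o(1)$ for two features $a,b$, so a constant predictor has error $1+o(1)$. Take $z$ large. Given any fixed finite list of rates, or the doubling grid $1,2,4,\dots$, we can place $m_0$ between its points. Every listed forest is then asymptotically no better than a constant, while the forest with $m=m_0$ has error close to $0$.
\end{remark}

\begin{remark}
The proof gives (a) for population CART too, when $l\le0.95\log_2n$. For this rule, degree two is the smallest possible. In a linear model with $|Y|\le1$, the coefficients have absolute sum at most $1$. Population CART with $m=d$ splits the $l$ largest, so its MSE is at most $1/l+O(2^l/n)$, and a single value of $m$ is eventually adequate. The ease of tuning in the linear model thus does not survive pairwise interactions.
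\end{remark}

\subsection{Model with repeated ordinal features}

The dimension is absent from Theorem~\ref{thm:bin}(b) because, with independent binary features, a forest with $\gamma\ll\ell^{-2}$ is nearly constant. With dependent features, very small rates can be the only useful ones. Unbalanced cuts also let a branch use depths far beyond $\log n$.

\begin{theorem}\label{thm:ord}
Consider sample or population CART with $n\ge l^4$, and put $L=\lfloor l/6\rfloor$. Let $2\le m_0\le d/2$ and $m_0>\min\{d,\sqrt l\}/4$. For large $l$ there is a law in $\cM_{\rm all}$ with a valley at $m_0$. Under this law, every feature equals one of two independent variables, each taking $l+2$ values.
\end{theorem}

The proof is in Section~\ref{sec:pford}.

\section{General results on tuning grids}

The next proposition shows that the valleys above are as narrow as possible, up to a constant factor.

\begin{proposition}\label{prop:curv}
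For sample or population CART, every law in $\cM_{\rm all}$, every $n$, every finite $l\ge1$ and $2\le k\le d-1$,
\[
|\MSE(k+1)-2\MSE(k)+\MSE(k-1)|\lesssim\frac{l\,d}{k^2(d-k)} .
\]
\end{proposition}

\begin{theorem}\label{thm:all}
For sample or population CART, $0<\delta\le1/2$, all $n$ and $d$, and finite $l\ge1$,
\[
\cN_\delta(\cM_{\rm all})\lesssim\sqrt{l/\delta}\,\log\big(1+d\sqrt{\delta/l}\,\big).
\]
The reverse inequality holds for every $d\ge2$, again with an absolute constant, if $n\ge l^4$ and $l$ is large enough in terms of $\delta$ and $n_0$.
\end{theorem}

The proofs are in Sections~\ref{sec:pfcurv} and \ref{sec:pfall}.

\begin{remark}
The grid is explicit. Up to constants, it has spacing $\sqrt{\delta/l}$ in $\log m$ for $m\le d/2$, and the same spacing in $\sqrt{1-\gamma}$ for $m>d/2$. The proof of Proposition~\ref{prop:curv} also works with the data held fixed. So the grid is equally adequate for the validation error on any data set with responses in $[-1,1]$.
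\end{remark}

\begin{remark}
These are worst-case results for an additive tolerance. The examples depend on $l$ and $d$, and in Theorem~\ref{thm:bin} on $n$. We have not optimized the constants, and we do not claim that narrow valleys are common in applications.
\end{remark}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\noindent Section~\ref{sec:A} proves the main results. It uses five lemmas, which are stated and proved in Section~\ref{sec:B}. Throughout, $T$ and $T'$ are two trees grown independently on the same data.

\section{Proofs of Theorems \ref{thm:bin}--\ref{thm:all} and Proposition \ref{prop:curv}}\label{sec:A}

\subsection{Proof of Theorem \ref{thm:bin}}\label{sec:pfbin}

By Lemma~\ref{lem:depth}, capping the depth at $l_1=O(\log n)$ changes every MSE by $O(1/n)$. So assume $l\le l_1$. Limits are taken as $L\to\infty$, which forces $n\to\infty$, and they are uniform in $m$ and $m_0$. Put $K=\lceil\log^4n\rceil$ and $l_0=\lfloor0.95\log_2n\rfloor$. Take $R_m$ and $J$ from Lemma~\ref{lem:nb} with $D=1$.

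\subsubsection*{The regression function}

A \emph{counter} is the directed graph on the pairs $(i,r)$ with $0\le i\le L$ and $0\le r\le i(K-1)$. For $i<L$, the vertex $(i,r)$ has the ordered children $(i+1,r+k)$, $k=0,\dots,K-1$. The vertices $(L,r)$ are its \emph{ends}.

Take two disjoint counters, with roots $o$ and $a$. Give each end $(L,r)$ of the first counter with $r\in J$ the children $a$ and $K-1$ new vertices, in that order. Call every other end of either counter a \emph{trap}, and give it $K$ new children. The new vertices are \emph{idle}, and each has exactly one neighbor. The \emph{level} of a vertex is its directed distance from $o$. Edges join consecutive levels, and there are $M=O(LK^2)=O(\log^9n)$ vertices.

Put $s_u=n^{-1/100}$ if $u$ is a trap, and $s_u=8^in^{-1/5}$ for any other non-idle vertex $u$ of level $i$. In the second case $i\le2L$, so $s_u\le n^{-0.158}$. If $v$ is child number $k\in\{0,\dots,K-1\}$ of $u$, put $w_{uv}=s_u(2-k/K)$. Assign a distinct feature to each vertex except $o$, set $x_o=1$, and let $b$ be one more feature. Define
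\[
\mu(x)=x_ax_b+\sum_{u\to v}w_{uv}x_ux_v .
\]
Let $g_u=x_u\sum_{v:u\to v}w_{uv}x_v$ and $\mu^*=x_ax_b+\sum_{u\text{ trap}}g_u$. For large $n$,
\begin{equation}\label{eq:small}
\|\mu-x_ax_b\|_\infty\le2MKn^{-1/100}=o(1),\qquad\|\mu-\mu^*\|_\infty\le n^{-0.15}.
\end{equation}

\subsubsection*{A walk driven by the masks}

We define $l_0$ choices of features that depend only on the masks. The \emph{current vertex} is the last non-idle vertex chosen, initially $o$. The \emph{list} starts with $b$ if $a$ has been chosen and $b$ has not. It continues with the unchosen children of the current vertex, in order. Each step chooses the first member of the list that lies in the mask.

Let $E$ be the event that all $l_0$ steps are possible, that a trap is reached by step $3L$, and that either neither of $a,b$ is chosen or both are chosen by step $2L$. On $E$, let $c$ be the trap and $S$ the set of chosen features. Let $\iota$ indicate that $E$ holds and $a\in S$. We claim that
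\begin{equation}\label{eq:walk}
\P(E)\to1,\qquad\P(\iota=1)=\P(R_m\in J)+o(1)\qquad\text{if }\gamma\ge\log^{-2}n .
\end{equation}

By \citet[Theorem 4]{DF80}, the laws of $k$ draws with and without replacement from an urn of $d$ balls in two colors are within $4k/d$ in total variation. Since $Ml_0/d\to0$, we may let the vertices and $b$ enter the first $l_0$ masks independently, each with probability $\gamma$. Every list has at least $K/2$ members, so some step is impossible with probability at most $l_0e^{-\gamma K/2}\to0$. Apart from this event, the numbers of children skipped in a counter are independent geometric variables. Hence the walk leaves the first counter at $(L,R)$, with $R$ distributed as $R_m$.

If $R\notin J$, the walk is at a trap. If $\gamma<L^{-3/4}$, this has probability $1-o(1)$ by Lemma~\ref{lem:nb}. If $\gamma\ge L^{-3/4}$ and $R\in J$, the waiting times for $a$ and then for $b$ are each at most $L/2$ with probability $1-o(1)$, and the second counter takes $L$ steps. This proves \eqref{eq:walk}.

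The end reached in the second counter also has the law of $R_m$. So the last claim of Lemma~\ref{lem:nb} shows that two independent walks satisfy
\begin{equation}\label{eq:distinct}
\P(c=c')\to0\qquad\text{if }\log^{-2}n\le\gamma\le3/4 .
\end{equation}

\subsubsection*{The tree follows the walk down to depth $l_0$}

Fix the values of the features chosen so far, and regard $o$ as chosen. On this cell $\mu$ is a multilinear polynomial. The population score of a free feature is the absolute value of its linear coefficient. For $b$, it is $1$ if $a$ is chosen and $0$ otherwise.

Let $u$ be the current vertex, of level $i$. The chosen non-idle vertices form a path from $o$ to $u$, and a chosen idle vertex has no free neighbor. A free child $v$ of $u$ has $u$ as its only chosen neighbor, so its score is $w_{uv}>s_u$. These scores decrease along the list by at least $s_u/K$ at a time. Any other free vertex has at most two chosen neighbors. The corresponding edges start at non-trap vertices of level at most $i-1$. Its score is therefore at most $4\cdot8^{i-1}n^{-1/5}\le s_u/2$. All remaining features have score $0$.

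Let $\Omega$ be the event that every subcube $A$ of codimension at most $l_0$ satisfies
\[
|P_n(A)-P(A)|+|\nu_n(A)-\nu(A)|\le\log^2n\,\sqrt{P(A)/n}.
\]
There are $\exp\{O(\log^2n)\}$ such subcubes, and each has $nP(A)\ge n^{0.05}$. Bernstein's inequality, applied to the sample and then conditionally to the resample, bounds each failure probability by $\exp(-c_1\log^4n)$ for some $c_1>0$. Thus $\P(\Omega)\to1$.

On $\Omega$, sample scores at depth $k<l_0$ have error $O(\log^2n\sqrt{2^k/n})$. This is $o(n^{-1/5}/K)$ for $k\le3L$, and $o(n^{-1/100}/K)$ for all $k<l_0$. Therefore, on $E\cap\Omega$, every branch splits the features chosen by the walk down to depth $\min\{l,l_0\}$.

Put $e=T(X)-\iota X_aX_b$, and define $e'$ from $T'$ in the same way. We will show that
\begin{align}
&\E(ee')\to0&&\text{if }\log^{-2}n\le\gamma\le3/4,\label{eq:goal1}\\
&\P(\text{the branch of $X$ splits }a)\to0&&\text{otherwise.}\label{eq:goal2}
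\end{align}
If $\gamma<\log^{-2}n$, the probability in \eqref{eq:goal2} is at most $l_1\gamma\to0$. If $\gamma>3/4$, then $\P(\iota=1)\to0$ by \eqref{eq:walk} and Lemma~\ref{lem:nb}. When $l\le l_0$, this proves \eqref{eq:goal2}. In that case \eqref{eq:goal1} also holds, because $e=o(1)$ on $E\cap\Omega$ by \eqref{eq:small}. It remains to treat $l>l_0$ and $\gamma\ge\log^{-2}n$.

\subsubsection*{One tree below depth $l_0$}

Let $\bt=\{x:x_S=X_S\}$ and $I=\{i:X_i\in\bt\}$. Let $\cH$ record the first $l_0$ masks, the resampling counts and $I$. The coordinatewise products of the $X_i$ with $X$ are independent of $X$, so $X$ is independent of $\cH$. We discard the $\cH$-measurable event, of probability $o(1)$, that $E$ fails or $\bt$ holds no resampled point. With probability $1-o(1)$, $T(X)$ is the output at $X$ of CART run for $l-l_0$ further levels on the points in $I$.

Given $(\cH,X)$, these points are independent and uniform on $\bt$. Replace their responses by $\mu^*(X_i)+\varepsilon_i$. By \eqref{eq:small} and $\E|I|\le2n^{0.05}$, the expected cost in total variation is at most $n^{0.05-0.15}/\sigma\to0$. The responses now have the form
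\[
\iota X_aX_b+g_c(x)+\zeta,\qquad\zeta=(1-\iota)x_ax_b+\sum_{u\text{ trap},\,u\ne c}g_u(x)+\varepsilon .
\]
Let $\cC$ consist of the traps other than $c$, their children, and also $a,b$ if $\iota=0$. It is disjoint from $S$, and $\zeta$ is a function of $(x_\cC,\varepsilon)$. We use two symmetries.
\begin{itemize}
\item The value of $\zeta$ is unchanged by $x_\cC\mapsto-x_\cC$. So each single $x_v$, $v\in\cC$, is independent of $(\zeta,x_{\cC^c})$.
\item The sign of $\zeta$ changes if we negate $\varepsilon$, the traps in $\cC$, and also $x_b$ when $\iota=0$. So $\zeta$ has a symmetric law.
\end{itemize}
Call a feature \emph{noise} if it is not in $S\cup\cC$ and is not a child of $c$. There are at least $d/2$ noise features.

For $v\in\cC$, consider the run with $\cC\setminus\{v\}$ deleted from every mask. By the first symmetry, $v$ is exchangeable with the noise features in this run. The branch of $X$ has at most $l_1$ splits, so it uses $v$ with probability at most $2l_1/d$. If $v$ is the first member of $\cC$ used by the unrestricted branch, the restricted branch uses it too. Hence the unrestricted branch meets $\cC$ with probability $O(Ml_1/d)\to0$. This completes the proof of \eqref{eq:goal2}.

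It also lets us delete all of $\cC$ from the masks. So we may replace $e$ by the output $\tilde e$ of that run on the responses $g_c(X_i)+\zeta_i$. Let $\bar e=\E(\tilde e\mid\cH,X)$. The run ignores $\cC$ and cannot split $S$. Flipping a noise feature in $X$ and in all training points leaves $\tilde e$ unchanged. Hence $\bar e$ depends on $X$ only through $c$ and its children. Negating $X_c$ and all the $\zeta_i$ negates the responses, preserves the splits, and negates $\tilde e$. By the second symmetry, $\bar e$ is odd in $X_c$. Thus $\E(\bar e\mid\cH)=0$.

\subsubsection*{Two trees below depth $l_0$}

Let $\gamma\le3/4$, and let $\cH$ now record the same information for both trees. By \eqref{eq:distinct}, we may assume $c\ne c'$. Then $S\setminus S'$ and $S'\setminus S$ each have at least $l_0-3L\ge0.9\log_2n$ members. So $\bt\cap\bt'$ is at most a fraction $n^{-0.9}$ of either cell, and $I\cap I'=\varnothing$ with probability $1-o(1)$.

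On this event, given $(\cH,X)$, the points in $I$ and $I'$ are independent and uniform on $\bt\setminus\bt'$ and $\bt'\setminus\bt$, respectively. Replacing them by independent uniform points of $\bt$ and $\bt'$ costs $O(n^{0.05-0.9})$ in expected total variation. The previous step now applies to each tree, and $\tilde e,\tilde e'$ are independent given $(\cH,X)$. The functions $\bar e,\bar e'$ have conditional mean zero and depend on disjoint sets of coordinates of $X$. Hence $\E(\tilde e\tilde e'\mid\cH)=0$. All outputs are bounded, so \eqref{eq:goal1} follows.

\subsubsection*{Proof of part (a)}

We have $\widehat\mu_m(X)=\P(\iota=1)X_aX_b+\E(e\mid Z,X)$. The last term has second moment $\E(ee')$. In the range of \eqref{eq:goal1}, which contains $m_0/d$, equations \eqref{eq:small} and \eqref{eq:walk} therefore give
\[
\MSE(m)=\P(R_m\notin J)^2+o(1).
\]
Outside this range, note that a branch that does not split $a$ is unchanged when $X_a$ is flipped. So \eqref{eq:goal2} gives $\E\{T(X)X_aX_b\}\to0$. Since $\E\{\mu(X)X_aX_b\}=1$, the Cauchy--Schwarz inequality gives $\MSE(m)\ge1-o(1)$. Lemma~\ref{lem:nb} now yields \eqref{eq:valley}.

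\subsubsection*{Proof of part (b)}

For the lower bound, use (a) with $z=1$ and $\sigma=1/20$. After $Y$ is divided by $1.1$, the models lie in $\cM_{\rm bin}$. For large $n$ we have $d/\sqrt L\ge\sqrt{L/\delta}$, so Lemma~\ref{lem:lower} gives
\[
\cN_\delta(\cM_{\rm bin})\gtrsim\sum_{d/\sqrt L\le m_0\le d/2}\frac{\sqrt{L/\delta}}{m_0}\asymp\sqrt{\ell/\delta}\,\log\ell .
\]
For the upper bound, recall that the capped depth satisfies $l\asymp\ell$, with constants depending on $\kappa$. Lemma~\ref{lem:upper}, with $m_*=\lceil d/l^3\rceil$ and tolerance $\delta/2$, covers all $m\ge m_*$ with $O(\sqrt{l/\delta}\,\log l)$ points. By Lemma~\ref{lem:small}, the single point $1$ covers all $m<m_*$ with error $o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:ord}}\label{sec:pford}

Limits are taken as $l\to\infty$. Put $D=\lfloor d/(2m_0)\rfloor$. Then $1/4\le Dm_0/d\le1/2$, and so $1/2\le W_{m_0}(D)\le e^{-1/4}$. Take $R_m$ and $J$ from Lemma~\ref{lem:nb}. Here $1\le\theta_0\le3.6$, so $J\subset[0,4L]$ for large $l$.

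\subsubsection*{The model}

Put $\pi=l^{-5/4}$. Let $U,V$ be independent. Each takes the values $1,\dots,l$ with probability $\pi$ apiece, and the values $-1,0$ with probability $(1-l\pi)/2$ apiece. Let $D$ features equal $U$ and the other $d-D$ equal $V$. The four \emph{heavy points} $\{-1,0\}^2$ carry mass $1-o(1)$.

Set $\chi(-1)=-1$, $\chi(0)=1$, and $\chi(k)=0$ for $k\ge1$. Let $f,g,h$ vanish at $-1$ and $0$. For $1\le k\le l$, define them by
\[
f(k)=(-1)^k\alpha_k\sqrt\pi,\qquad g(k)=\tfrac12(-1)^k\sqrt\pi,\qquad\sum_{j=1}^kh(j)=0.9\,I\{l-k\in J\},
\]
where $\alpha_{l-L+1}=0.8$ and all other $\alpha_k$ equal $1$. Finally, let
\[
Y=\mu(X)=\chi(U)\{\chi(V)+h(V)\}+f(U)+g(V).
\]
Then $|Y|=1$ at the heavy points, and $|Y|\le0.9+1.5\sqrt\pi\le1$ elsewhere.

\subsubsection*{The scores}

Consider a cell $\{U\le u,V\le v\}$ with $u,v\ge1$. Up to additive constants, the conditional means of $Y$ given $U$ and given $V$ are $f(U)+H\chi(U)$ and $g(V)$, where
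\[
H=\E\{h(V)\mid V\le v\}=\{0.9+o(1)\}\,\pi\,I\{l-v\in J\}.
\]
Both functions have mean $O(\pi^{3/2})$ on the cell. By \eqref{eq:score}, the scores divided by $\pi$ are as follows, up to a uniform $o(1)$.
\begin{center}
\begin{tabular}{ll}
\hline
Cut & Score$/\pi$\\
\hline
remove the top value of $U$ & $\alpha_u$\\
remove the top $r$ values of $U$, $2\le r\le u$ & $r^{-1/2}\,\big|\sum_{k=u-r+1}^u(-1)^k\alpha_k\big|<0.7$\\
separate $U=-1$ from $U\ge0$ & $0.9\,I\{l-v\in J\}$\\
remove the top value of $V$ & $0.5$\\
any other cut on $V$ & less than $0.3$\\
\hline
\end{tabular}
\end{center}
In the second row, the absolute sum is at most $0.2$ for even $r$ and at most $1.2$ for odd $r$.

Since $n\ge l^4$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, $P_n$ and $\nu_n$ are within $l^{-1.9}$ of $P$ and $\nu$ on all $O(l^4)$ rectangles. With the bootstrap, we apply the inequality twice. Every cut in the table has $P(A)P(A')\ge\pi/2$. So its sample score has error $O(l^{-1.9}/\sqrt\pi)=o(\pi)$, and the table applies to both versions of CART. We work on this event.

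\subsubsection*{The branch of a heavy point}

By the table, the branch removes the top value of $U$ when its mask contains a copy of $U$, and the top value of $V$ otherwise. There is one exception. Let $R$ count the masks with no copy of $U$ before the $L$th mask that has one, so that $R$ is distributed as $R_m$. At that mask, $u=l-L+1$ and $v=l-R$. If $R\in J$, the branch separates $U=-1$ from $U\ge0$, and this happens by step $5L<l$. If $R\notin J$, it never separates the heavy points.

Suppose $R\in J$. In either daughter cell, separating $V=-1$ from $V\ge0$ has score $1-o(1)$. Every other cut has a part of mass $o(1)$, and so has score $o(1)$. The heavy point is therefore isolated from the other three if the next mask contains a copy of $V$. For $m=m_0$, this is certain when $m_0>d/4$, since then $D=1<m_0$. Otherwise it fails with probability at most $D/d\le1/(2m_0)\le2/\sqrt l$.

At a heavy point $x$, a tree predicts $\mu(x)+o(1)$ if $x$ is isolated from the other three, and $o(1)$ if it is not. The masks are independent of the data. Hence
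\[
\MSE(m)\ge\P(R_m\notin J)^2-o(1)
\]
for all $m$, with equality up to $o(1)$ at $m_0$. Lemma~\ref{lem:nb} gives \eqref{eq:valley}. \qed

\subsection{Proof of Proposition \ref{prop:curv}}\label{sec:pfcurv}

At each node, rank all $d$ features by their best score, using the tie-breaking order. Features with no admissible cut come last. This ranking does not involve $m$ or the current mask. The node's action is determined by the number $G$ of features ranked above the best member of the mask. Whatever the ranking, $\P(G\ge g)=W_m(g)$. So the values of $G$ along a branch are i.i.d.\ and independent of $Z$, $X$, the resample and the tie-breaking orders. If the branch stops early, we pad the sequence with independent copies.

Now $\MSE(m)=\E[\{T(X)-\mu(X)\}\{T'(X)-\mu(X)\}]$. Therefore, with $N=2l$,
\[
\MSE(m)=\E_m\Phi(G_1,\dots,G_N),\qquad\P_m(G=g)=\binom{d-g-1}{m-1}\Big/\binom dm ,
\]
where $|\Phi|\le4$ and $\Phi$ does not depend on $m$.

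Put $m=k-1$, $r=d-m\ge2$ and $\alpha=d/(m^2r)$. It suffices to bound the second difference by $O(N\alpha)$. This is trivial if $N\alpha>1$, so assume $N\alpha\le1$. Write $(x)_j$ for a falling factorial. The likelihood ratios of $\P_{m+1}$ and $\P_{m+2}$ with respect to $\P_m$ are
\[
\rho_1=\frac{m+1}m\Big(1-\frac Gr\Big),\qquad\rho_2=\frac{m+2}m\Big(1-\frac{2G}r+\frac{(G)_2}{(r)_2}\Big).
\]
Consequently,
\[
w:=\rho_2-2\rho_1+1=-\frac{2G}{mr}+\frac{m+2}m\,\frac{(G)_2}{(r)_2}.
\]

Under $\P_m$, $G$ counts how many of $r$ items precede $m$ others in a random order. Thus $\E_m(G)_j=(r)_j/\binom{m+j}j\le j!\,(r)_j/m^j$. Using $(G)_2^2=(G)_4+4(G)_3+2(G)_2$, we get
\[
\E_mG^2\le\frac{2rd}{m^2},\qquad\E_m(G)_2^2\le\frac{24\,(r)_2\,d^2}{m^4}.
\]
It follows that $\E_m(\rho_1-1)^2\le8\alpha$ and $\E_mw^2\lesssim\alpha^2$. In particular, each $\E_m\rho_i\rho_j$ equals $1+O(\alpha)$. Expanding the $N$th powers to first order gives
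\begin{align*}
\E_m\big(\rho_2^{\otimes N}-2\rho_1^{\otimes N}+1\big)^2
&=(\E_m\rho_2^2)^N-4(\E_m\rho_1\rho_2)^N+4(\E_m\rho_1^2)^N-1\\
&=N\,\E_mw^2+O(N^2\alpha^2)\lesssim N^2\alpha^2 .
\end{align*}
The second difference equals $\E_m\{\Phi\cdot(\rho_2^{\otimes N}-2\rho_1^{\otimes N}+1)\}$. The Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:pfall}

Put $\Lambda=\sqrt{l/\delta}$. Lemma~\ref{lem:upper} with $m_*=1$ gives an adequate grid whose size is at most a constant times
\[
\min\{d,\Lambda\}+\sum_{k\le d}\min\{1,\Lambda/k\}\lesssim\Lambda\log(1+d/\Lambda).
\]
For the lower bound we may assume $d\ge8$, since $\cN_\delta\ge1$. For large $l$, Theorem~\ref{thm:ord} applies to every integer $m_0$ with $\min\{d,\Lambda\}/4<m_0\le d/2$. Lemma~\ref{lem:lower} gives $\cN_\delta\gtrsim\sum_{m_0}\min\{1,\Lambda/m_0\}$. If $d\le\Lambda$, this sum has order $d$. If $d>\Lambda$, it has order $\Lambda\log(2d/\Lambda)$. Both match the claim. \qed

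\section{Key lemmas and their proofs}\label{sec:B}

\begin{lemma}\label{lem:nb}
Let $1\le D<d$. Let $R_m$ count the failures before the $L$th success in independent trials with failure probability $W_m(D)$. Put $\theta(m)=W_m(D)/\{1-W_m(D)\}$, assume $\theta_0=\theta(m_0)\ge1$, and let
\[
J=\big\{r\in\mathbb Z_{\ge0}:|r-L\theta_0|\le z\sqrt{L\theta_0(1+\theta_0)}\big\}.
\]
Then \eqref{eq:valley} holds with $\P(R_m\notin J)^2$ in place of $\MSE(m)$, uniformly in $d,D,m_0$. Also, $\max_r\P(R_m=r)\to0$ uniformly over $\theta(m)\ge1/3$.
\end{lemma}

\begin{proof}
The variable $R_m$ is a sum of $L$ geometric variables with mean $\theta=\theta(m)$ and variance $\theta(1+\theta)$. Their standardized fourth moment is $9+1/\{\theta(1+\theta)\}$. By the Berry--Esseen theorem, the normal approximation has error $O(L^{-1/2})$ for $\theta\ge1/3$. This gives the last claim.

Put $t=\sqrt L(\theta-\theta_0)/\sqrt{\theta_0(1+\theta_0)}$. If $|t|\le L^{1/4}$, then $\theta/\theta_0\to1$, and so $\P(R_m\notin J)^2=\psi(t)+o(1)$. The sum is stochastically increasing in $\theta$, which extends this estimate to all $t$.

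Next, $\lambda(m)=-\log W_m(D)=-\sum_{k=0}^{m-1}\log\{1-D/(d-k)\}$ is convex in $m$ while finite, and $\lambda(0)=0$. So $(e^{\lambda(m)}-1)/m$ is nondecreasing, that is, $m\theta(m)$ is nonincreasing. Hence $|\log(\theta/\theta_0)|\ge|\log(m/m_0)|$. Therefore
\[
|t|\ge\sqrt{L/2}\,|\theta/\theta_0-1|\ge\tfrac13\sqrt L\,\min\{1,|\log(m/m_0)|\}.
\]
Since $\psi(\sqrt L/3)\to1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $z=1$. Suppose that for each $m_0$ in a set $\mathcal A$ there is a model of length $L$ with a valley at $m_0$, which lies in $\cM$ after $Y$ is divided by a number in $[1,1.1]$. Then, for $0<\delta\le1/2$ and all large $L$,
\[
\cN_\delta(\cM)\gtrsim\sum_{m_0\in\mathcal A}\min\big\{1,\sqrt{L/\delta}\,/m_0\big\}.
\]
\end{lemma}

\begin{proof}
The function $\psi$ increases on $[0,\infty)$, with $\psi''(0)>0$ and $\psi(\infty)-\psi(0)>0.89$. So there is an absolute $C$ with $\psi(C\sqrt\delta)-\psi(0)\ge1.5\,\delta$ for all $\delta\le1/2$. Rescaling $Y$ divides every MSE by a common factor of at most $1.21$. By \eqref{eq:valley}, for large $L$ an adequate grid must contain, for each $m_0\in\mathcal A$, a point $m$ with $|\log(m/m_0)|\le\eta:=3C\sqrt{\delta/L}$. One point $m$ serves at most $1+O(m\eta)$ centers, all of order $m$. Their terms in the displayed sum total $O(1)$.
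\end{proof}

\begin{lemma}\label{lem:upper}
Let $0<\delta\le1/2$, $\Lambda=\sqrt{l/\delta}$ and $1\le m_*\le d$. There is a grid $\mathcal G$ with
\[
|\mathcal G|\lesssim\min\{d,\Lambda\}+\sum_{m_*<k\le d/2}\min\{1,\Lambda/k\}
\]
such that $\min_{\mathcal G}\MSE\le\MSE(m)+\delta$ for all $m\ge m_*$ and all laws in $\cM_{\rm all}$.
\end{lemma}

\begin{proof}
Put $a_k=\sqrt d/(k\sqrt{d-k})$ and $\eta=c/\Lambda$, for a small absolute $c$. Start the grid at $m_*$. After a point $p$, add the least $q<d$ with $\sum_{p<k\le q}a_k>\eta$. If there is none, add $d$ and stop. The grid has at most $2+\sum_{m_*<k<d}\min\{1,a_k/\eta\}$ points. This gives the size bound, because $a_k\le\sqrt2/k$ for $k\le d/2$ and $\sum_{d/2<k<d}a_k=O(1)$.

Let $p<q$ be consecutive grid points, so that $\sum_{p<k<q}a_k\le\eta$. The sequence $a_k$ first decreases and then increases. Hence $\min\{k-p,q-k\}\,a_k\le\eta$ for $p<k<q$. By summation by parts, a function $F$ on $\{p,\dots,q\}$ differs from its linear interpolant by at most
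\[
\sum_{p<k<q}\min\{k-p,q-k\}\,|F(k+1)-2F(k)+F(k-1)| .
\]
For $F=\MSE$, Proposition~\ref{prop:curv} bounds this by $O(l\eta^2)$, which is at most $\delta$ for small $c$. The interpolant is at least $\min\{F(p),F(q)\}$.
\end{proof}

\begin{lemma}\label{lem:depth}
In the setting of Theorem~\ref{thm:bin}, there is $l_1\asymp\log n$, with constants depending only on $\kappa$, such that with probability at least $1-1/n$ every tree grown on $Z$ has depth at most $l_1$.
\end{lemma}

\begin{proof}
Put $k=\lceil2\log_2n\rceil$ and $j=\lceil k\log(2d)/\log n\rceil+1$. Some subcube of codimension $k$ holds $j$ or more training points with probability at most $(2d)^k(n2^{-k})^j\le1/n$. Each split on a branch fixes a new feature and removes a training point. So $l_1=k+j$ suffices.
\end{proof}

\begin{lemma}\label{lem:small}
For sample CART, a law in $\cM_{\rm bin}$ and $1\le m\le d/l^3$,
\[
\MSE(1)\le\MSE(m)+O(l^{-1/2}+n^{-1/2}).
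\]
\end{lemma}

\begin{proof}
Fix $Z$ and two trees. Let $Q,Q'$ be the sets of features they split on the branch of $X$. Obtain $\tilde X$ from $X$ by redrawing the coordinates in $Q$. Then $\tilde X$ is uniform and independent of $T(X)$. Also, $T'(\tilde X)=T'(X)$ unless $Q$ meets $Q'$. Averaging over $Z$ and the trees gives
\[
\E\,\Var\{\widehat\mu_m(X)\mid Z\}\le2\,\P(Q\cap Q'\ne\varnothing)\le2l^2m/d\le2/l .
\]
The triangle inequality then gives $\MSE(m)\ge\Var\,\mu(X)-O(l^{-1/2})$.

Now take masks of size one. Let $F,F'$ be the unions of the $l$ masks of each tree. We have $T(X)=\sum_i\omega_iY_i$, with nonnegative weights summing to $1$. Given the masks, these weights depend only on the resampling counts and on the products $X_{ij}X_j$, $j\in F$. Hence $\omega_i$ is independent of $X_i$ and has mean $1/n$. It is also independent of $\omega_i'$ if $F\cap F'=\varnothing$.

Put $g=\E(\mu\mid X_{F\cup F'})-\E Y$. A nonempty set of features lies in $F\cup F'$ with probability at most $2l/d$. So Parseval's identity gives $\E g^2\le2l/d$. Condition on the masks, the counts, and the coordinates in $F\cup F'$ of all points. The $Y_i$ are then independent, with means $\E Y+g(X_i)$ and variances at most $1$. By the Cauchy--Schwarz and Jensen inequalities,
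\[
\E\{\widehat\mu_1(X)-\E Y\}^2\le\E\sum_i\omega_i\,g(X_i)^2+\E\sum_i\omega_i\omega_i'\le\frac{2l}d+\frac{l^2}d+\frac1n .
\]
Since $d\ge l^3$, we conclude that $\MSE(1)\le\Var\,\mu(X)+O(l^{-1/2}+n^{-1/2})$.
\end{proof}

\end{document}
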